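# The Implicit Regularization of Momentum Gradient Flow with Matrix Friction

Claude

*Autonomous unpublished manuscript*

## Abstract

Early-stopped momentum gradient flow (MGF) has been compared with ridge regression when the friction acts separately on each eigendirection of the sample covariance $K$. Giving each coordinate its own momentum parameter instead produces a friction matrix $D$ that need not commute with $K$. We determine when this flow behaves like generalized ridge with penalty matrix $D/t+I/t^2$. If the system is overdamped in Duffin's sense, we find the best possible relative risk bounds; in particular, the in-sample risk is at most 2.05 times that of ridge for every signal. For every pair $(K,D)$, the largest relative Bayes risk along the path equals the squared resonance peak of the flow, up to absolute constants. It follows that $D^2\succeq4K$ gives dimension-free bounds. The condition $D\succ2K^{1/2}$ does not: the worst relative in-sample and Bayes risks then have exact orders $\kappa$ and $\sqrt\kappa$, where $\kappa$ is the condition number of $K$.

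## 1 Introduction

An optimization algorithm that is stopped early often behaves as though its objective contained a penalty. For least squares, this implicit regularization can be measured by comparing the risk along the optimization path with that of ridge regression. Ali et al. [2019] bounded the ratio by 1.69 for gradient flow. Under optimal tuning, Sheng and Ali [2022] obtained Bayes risk ratios of at most 1.0786 for gradient flow and 1.5991 for Nesterov's flow, and a condition-number-dependent bound for the heavy ball. Later work treats step size schedules [Sonthalia et al., 2024], random designs [Wu et al., 2025] and monotone spectral filters [Kim et al., 2026]. In each of these comparisons, the algorithm is a spectral filter: it applies a scalar function of $K$ to $X^{\rm T}y$.

Our starting point is Wang et al. [2022]. They write MGF with a diagonal friction matrix $D(\mu)$ and assume $D(\mu)\succ2S^{1/2}$, where $S$ contains the eigenvalues of $K$. They report the ratios 1.54 along the path and 1.035 at the optimum, under the calibration $\lambda=2/t^2$. These constants pertain to nearly critical friction, since heavy friction stalls the flow. Their solution proceeds one eigendirection at a time, which is valid when the friction commutes with $K$.

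A diagonal friction matrix rarely commutes with $K$, so we ask: *what is the implicit regularization of their equation when it does not?* For a preconditioned first-order flow, a change of variables removes this difficulty. MGF involves three matrices, $I$, $D$ and $K$, which in general cannot be diagonalized together.

Such systems are classical in mechanics. Duffin [1955] developed the theory of overdamping; see also Veselić [2009]. Inman and Andry [1980] proposed the criterion $D\succ2K^{1/2}$, which was later shown not to exclude oscillation [Barkwell and Lancaster, 1992; Bhaskar, 1997]. Chen and Triggiani [1989] proved analyticity of the associated semigroup when $D$ is comparable on both sides to $K^a$ with $1/2\le a\le1$. To our knowledge, no risk comparison is known for noncommuting friction. Our contributions are the following.

- We represent every overdamped MGF as a matrix-valued mixture of critically damped scalar flows, and deduce sharp risk bounds (Theorem 1).
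- We characterize the relative Bayes risk of every pair $(K,D)$, up to absolute constants, by one resolvent norm (Theorem 2).
- We prove dimension-free bounds under $D^2\succeq4K$ (Theorem 3). When also $D^2\preceq4LK$, we recover a Bayes comparison with ordinary ridge at $\lambda=2/t^2$ (Theorem 4).
- We find the exact order of the failure under $D\succ2K^{1/2}$, and show that optimal stopping does not remove it (Theorem 5).

## 2 The Continuous-time Forms of Momentum and Generalized Ridge

### 2.1 Momentum Gradient Flow with Matrix Friction

Let $X\in\mathbb R^{n\times p}$ be nonzero, of any rank, and put $K=X^{\rm T}X/n$. Let $D\succ0$ be symmetric. The heavy-ball iteration for least squares, with step size $\epsilon^2$ and momentum coefficient $I-\epsilon D$, has the continuous-time form

$$\beta''+D\beta'+K\beta=X^{\rm T}y/n,\qquad\beta(0)=\beta'(0)=0.\tag{1}$$

All our results concern its solution $\hat\beta^{\rm mgf}(t)$. For $Q\succ0$, the generalized ridge estimator is $\hat\beta^{\rm ridge}(Q)=(K+Q)^{-1}X^{\rm T}y/n$. Set

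$$P(z)=z^2I+zD+K,\qquad Q_t=\frac Dt+\frac I{t^2},\qquad R_t=(K+Q_t)^{-1}=P(1/t)^{-1}.\tag{2}$$

We write $|x|$ for the Euclidean norm, $|x|_A^2=x^*Ax$, and $\|A\|$ for the spectral norm. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

A *free solution* is a solution of $u''+Du'+Ku=0$. Its derivative is again a free solution, and its energy $E_u=|u'|^2+|u|_K^2$ satisfies

$$E_u'=-2|u'|_D^2,\qquad\int_0^1|u'|_{I+D}^2\le\tfrac32E_u(0).\tag{3}$$

**Lemma 1.** *Let $\Phi$ be the matrix free solution with $\Phi(0)=0$ and $\Phi'(0)=I$. Put $G(t)=\int_0^t\Phi$ and $H(t)=I-G(t)K$. Then $G$ is symmetric, its Laplace transform is $z^{-1}P(z)^{-1}$, and $\hat\beta^{\rm mgf}(t)=G(t)X^{\rm T}y/n$. Moreover, $H(\cdot)x$ is the free solution that starts at rest from $x$.*

*Proof.* Integrating the equation for $\Phi$ gives $G''+DG'+KG=I$ with zero initial data. This yields the solution of (1) and the Laplace transform, which is symmetric. It also gives $H''+DH'+KH=K-K=0$, with $H(0)=I$ and $H'(0)=0$. ∎

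**Remark 1.** By Lemma 1, $\hat\beta^{\rm ridge}(Q_t)$ is the average of the MGF path over an exponential time with mean $t$. This motivates (2). The link between ridge and averaging appears in Neu and Rosasco [2018]; our concern is a single, unaveraged point of the path.

Rescaling time by $t$ replaces $(K,D)$ by $(t^2K,tD)$ and preserves all the hypotheses and risk ratios in Section 4. We therefore often take $t=1$, and then write $Q=I+D$ and $R=R_1$.

### 2.2 Three Notions of Overdamping

The scalar condition $D\ge2\sqrt K$ has three natural matrix versions:

- **(D1)** $\omega D\succeq\omega^2I+K$ for some $\omega>0$;
- **(D2)** $D^2\succeq4K$;
- **(D3)** $D\succeq2K^{1/2}$.

Condition (D1) is the non-strict definiteness form of Duffin's overdamping. It implies (D2), because $\omega D-\omega^2I\preceq D^2/4$. In turn, (D2) implies (D3), because the square root is operator monotone. A commuting pair satisfying (D3) is an orthogonal direct sum of scalar pairs satisfying (D1).

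### 2.3 Reduction to Critical Damping

For the critically damped pair $K=1$, $D=2$, we have $G(u)=1-h(u)$ and $R_u=1-r(u)$, where

$$h(u)=(1+u)e^{-u},\qquad r(u)=\frac{1+2u}{(1+u)^2}.$$

The next lemma shows that these two functions describe every overdamped system. It uses the classical fact that such a system has a symmetric linearization.

**Lemma 2.** *Assume (D1) and $K\succ0$. There are vectors $f_1,\dots,f_{2p}\in\mathbb R^p$ and probability measures $\pi_j$ on $(0,\infty)$ such that $M=\sum_jf_jf_j^{\rm T}\pi_j$ satisfies*

$$K^{-1}=\int dM,\quad G(t)=\int(1-h(\nu t))\,dM(\nu),\quad R_t=\int(1-r(\nu t))\,dM(\nu).\tag{4}$$

*Proof.* Put

$$B=(\omega D-\omega^2I-K)^{1/2},\qquad A=\begin{pmatrix}D-\omega I&B\\B&\omega I\end{pmatrix},\qquad J=\begin{pmatrix}I\\0\end{pmatrix}.$$

Direct multiplication gives

$$\omega\begin{pmatrix}x\\v\end{pmatrix}^{\rm T}A\begin{pmatrix}x\\v\end{pmatrix}=|x|_K^2+|Bx+\omega v|^2.\tag{5}$$

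Thus $A\succ0$. For $z\ge0$, multiplication by $zI+A$ verifies

$$(zI+A)^{-1}J=\begin{pmatrix}(z+\omega)I\\-B\end{pmatrix}P(z)^{-1}.\tag{6}$$

Let $\xi_j$ be orthonormal eigenvectors of $A$ with eigenvalues $a_j$, and put $f_j=J^{\rm T}\xi_j/\sqrt{a_j\omega}$. The upper block of (6) gives

$$P(z)^{-1}=\sum_j\frac{a_j\omega}{(z+a_j)(z+\omega)}f_jf_j^{\rm T}.$$

With $\nu=(1-s)\omega+sa_j$, we have

$$\frac{a_j\omega}{(z+a_j)(z+\omega)}=\int_0^1\frac{\nu^2}{(z+\nu)^2}\,\frac{a_j\omega}{\nu^2}\,ds.$$

Taking $z=0$ shows that $a_j\omega\nu^{-2}ds$ is a probability measure. Let $\pi_j$ be the law of $\nu$ under it. Then $P(z)^{-1}=\int\nu^2(z+\nu)^{-2}dM$. The choices $z=0$ and $z=1/t$ give the first and third identities. The second follows because $t\mapsto1-h(\nu t)$ has Laplace transform $\nu^2/(z(z+\nu)^2)$. ∎

**Remark 2.** Under these hypotheses, $G(t)$ increases from $0$ to $K^{-1}$ in the Loewner order. Hence MGF exactly solves a generalized ridge problem, whose penalty $G(t)^{-1}-K$ is positive definite and decreases with $t$.

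## 3 Measures of Risk

Assume that, given $\beta_0$, the response has mean $X\beta_0$ and covariance $\sigma^2I$. The in-sample prediction risk is

$${\rm Risk}^{\rm in}(\hat\beta;\beta_0)=\mathbb E\big[|\hat\beta-\beta_0|_K^2\mid\beta_0\big].$$

For a prior with mean zero and covariance $(\sigma^2/n)Q^{-1}$, and for $\Sigma\succeq0$, the Bayes risk is

$${\rm Risk}_{\Sigma,Q}(\hat\beta)=\mathbb E|\hat\beta-\beta_0|_\Sigma^2.$$

Taking $\Sigma$ to be $I$, $K$ or a test covariance gives the estimation, in-sample or out-of-sample version.

**Lemma 3.** *Let $\hat\beta=FX^{\rm T}y/n$ with $F$ symmetric. For $Q\succ0$, put $R=(K+Q)^{-1}$ and $W=K+KQ^{-1}K$. Then*

$${\rm Risk}^{\rm in}(\hat\beta;\beta_0)=|(I-FK)\beta_0|_K^2+\frac{\sigma^2}n{\rm tr}(KFKF),\tag{7}$$

$${\rm tr}(KFKF)\le\|R^{-1/2}FR^{-1/2}\|^2\,{\rm tr}(KRKR).\tag{8}$$

*Also ${\rm Risk}_{\Sigma,Q}(\hat\beta)=(\sigma^2/n){\rm tr}(\Sigma\mathcal E)$, where*

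$$\mathcal E=(I-FK)Q^{-1}(I-KF)+FKF=R+(F-R)W(F-R).\tag{9}$$

*Proof.* Equation (7) and the first expression in (9) are bias–variance decompositions. The second expression follows from $WR=KQ^{-1}$ and $RWR=Q^{-1}-R$. For (8), put $Z=R^{-1/2}FR^{-1/2}$ and $T=R^{1/2}KR^{1/2}$. The left side is ${\rm tr}(TZTZ)\le\|TZ\|_{\rm F}^2\le\|Z\|^2{\rm tr}(T^2)$. ∎

By (9), $\hat\beta^{\rm ridge}(Q)$ has the least Bayes risk among these estimators. In the Gaussian case it is the Bayes estimator.

Let $C_{\rm in}=C_{\rm in}(K,D)$ and $C_{\rm Bayes}=C_{\rm Bayes}(K,D)$ be the least constants such that, for all $t,\sigma>0$, $\beta_0$ and $\Sigma\succeq0$,

$$\begin{aligned}{\rm Risk}^{\rm in}(\hat\beta^{\rm mgf}(t);\beta_0)&\le C_{\rm in}\,{\rm Risk}^{\rm in}(\hat\beta^{\rm ridge}(Q_t);\beta_0),\\{\rm Risk}_{\Sigma,Q_t}(\hat\beta^{\rm mgf}(t))&\le C_{\rm Bayes}\,{\rm Risk}_{\Sigma,Q_t}(\hat\beta^{\rm ridge}(Q_t)).\end{aligned}$$

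Lemma 3 gives

$$C_{\rm Bayes}=\sup_{t>0}\big\|R_t^{-1/2}\big[H(t)Q_t^{-1}H(t)^{\rm T}+G(t)KG(t)\big]R_t^{-1/2}\big\|\ge1.\tag{10}$$

In particular, for $t>0$ and $0\ne x\in\mathbb C^p$,

$$C_{\rm Bayes}\ge|H(t)x|_K^2\,/\,|x|_{Q_t}^2.\tag{11}$$

## 4 Relative Risk Bounds

### 4.1 Sharp Bounds for Overdamped Friction

For $\theta>0$, define

$$c_1=\sup_{u>0}\Big(\frac{1-h(u)}{1-r(u)}\Big)^2,\qquad c_2(\theta)=1+\sup_{u>0}\frac{(h(\theta u)-r(u))^2}{r(u)(1-r(u))}.$$

Numerically, $c_2(1)\approx1.33$ and $c_2(1/2)\approx1.15$. The proofs do not use these two values.

**Lemma 4.** *We have (i) $h\le1.03\,r$ on $[0,\infty)$, and (ii) $2.04<c_1<2.05$.*

*Proof.* The logarithmic derivative of $h/r$ is $u(1-2u)/((1+u)(1+2u))$. Hence the maximum of $h/r$ is $\frac{27}{16}e^{-1/2}<1.03$.

The logarithmic derivative of $(1-h)/(1-r)$ is $u/(e^u-1-u)-2/(u(1+u))$. It is positive exactly when $(e^u-1-u-u^2/2)/u^3<1/2$. The left side is increasing and crosses $1/2$ at some $u_*\in(3.38,3.39)$. Substitution gives $\sqrt{c_1}=(1+u_*)^2/(2+u_*^2)$, which proves (ii). ∎

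**Theorem 1.** *Suppose that $(K,D)$ satisfies (D1), or is an orthogonal direct sum of such pairs. Then $C_{\rm in}\le c_1$. Moreover, for all $t,\theta>0$ and nonzero $\Sigma\succeq0$,*

$$1\le\frac{{\rm Risk}_{\Sigma,Q_t}(\hat\beta^{\rm mgf}(\theta t))}{{\rm Risk}_{\Sigma,Q_t}(\hat\beta^{\rm ridge}(Q_t))}\le c_2(\theta).$$

*Neither $c_1$ nor $c_2(\theta)$ can be lowered.*

*Proof.* Over a direct sum, (7) is additive and (9) is block diagonal, so we may assume (D1). Replacing $(K,D)$ by $(K+\epsilon I,D+\epsilon I/\omega)$ and letting $\epsilon\to0$, we may assume $K\succ0$. Take $t=1$.

*Bayes risk.* We have $W^{-1}=K^{-1}-R=\int r\,dM$. By (4) and the Cauchy–Schwarz inequality, for all $x,v\in\mathbb R^p$,

$$\begin{aligned}|x^{\rm T}(G(\theta)-R)v|&\le\sqrt{c_2(\theta)-1}\sum_j|x^{\rm T}f_j||v^{\rm T}f_j|\int\sqrt{(1-r)r}\,d\pi_j\\&\le\sqrt{c_2(\theta)-1}\;|x|_R\,|v|_{W^{-1}}.\end{aligned}$$

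Thus $(G(\theta)-R)W(G(\theta)-R)\preceq(c_2(\theta)-1)R$, and (9) gives the claim.

*In-sample variance.* By (4), $0\preceq G(1)\preceq\sqrt{c_1}R$. So (8) bounds the variance ratio by $c_1$.

*In-sample bias.* Matrix inequalities cannot be squared, so this step needs a separate argument. Let $w=RK\beta_0$ be the mean of ridge, and put $d=\beta_0-w$. The squared bias of ridge is $|d|_K^2$, and $Kd=Qw$.

Put $b_j=f_j^{\rm T}K\beta_0$, $h_j=\int h\,d\pi_j$ and $r_j=\int r\,d\pi_j$. By (4), $H(1)\beta_0=\sum_jh_jb_jf_j$, and the matrix with columns $K^{1/2}f_j$ has norm one. Hence

$$|H(1)\beta_0|_K^2\le\sum_jh_j^2b_j^2\le1.03^2\sum_jr_j^2b_j^2.$$

Again by (4), $\sum_jb_j^2=|\beta_0|_K^2$ and $\sum_j(1-r_j)b_j^2=\beta_0^{\rm T}Kw$. Since $1-r_j=a_j\omega/((1+a_j)(1+\omega))$, equations (5) and (6) give

$$\sum_j(1-r_j)^2b_j^2=\frac{\omega\,|(I+A)^{-1}JK\beta_0|_A^2}{(1+\omega)^2}=|w|_K^2+\frac{|Bw|^2}{(1+\omega)^2}.$$

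Combining the three sums yields $\sum_jr_j^2b_j^2=|d|_K^2+|Bw|^2/(1+\omega)^2$. Finally,

$$|Bw|^2\le\omega\,w^{\rm T}Qw-|w|_K^2=\omega\,w^{\rm T}Kd-|w|_K^2\le\tfrac14\omega^2|d|_K^2.$$

The squared bias of MGF is therefore at most $\frac54\cdot1.03^2|d|_K^2\le c_1|d|_K^2$.

*Sharpness.* Take $K=1$ and $D=2$, with $\beta_0=0$ for the in-sample risk. The suprema of the two ratios over $t$ are $c_1$ and $c_2(\theta)$. ∎

Under (D1), then, the worst case is already attained in dimension one.

### 4.2 Bounds for Arbitrary Friction

Define the *resonance peak*

$$\Gamma=\sup_{\omega>0}\,\omega^2\big\|(K-\omega^2I+i\omega D)^{-1}\big\|.$$

It is the largest steady-state acceleration produced by a periodic force of unit amplitude. We will use

$$x^*P(i\omega)x=|x|_K^2-\omega^2|x|^2+i\omega|x|_D^2.\tag{12}$$

By (12), the inverse exists and has norm at most $\|D^{-1}\|/\omega$. The quantity under the supremum tends to $1$ as $\omega\to\infty$. Hence $1\le\Gamma<\infty$, and the supremum is attained if $\Gamma>1$.

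We need two lemmas. The first controls the variance with no condition on the friction.

**Lemma 5.** *For every $(K,D)$ and $t>0$, we have $G(t)(K+Q_t)G(t)\preceq8R_t$.*

*Proof.* Take $t=1$ and $u=H(\cdot)x$, so that $G(1)Kx=x-u(1)$. By (3), $|x-u(1)|_K^2\le4|x|_K^2$ and $|x-u(1)|_Q^2\le\frac32|x|_K^2$. Thus $\|R^{-1/2}G(1)K^{1/2}\|^2\le\frac{11}2$, that is, $G(1)KG(1)\preceq\frac{11}2R$.

Next, $g=G(\cdot)Qx$ solves $g''+Dg'+Kg=x+Dx$ with zero initial data. The function $m(\tau)=E_g(\tau)+\int_0^\tau|g'|_D^2$ satisfies

$$m'=-|g'|_D^2+2(x+Dx)^{\rm T}g'\le m+|x|_Q^2.$$

So $m(\tau)\le(e^\tau-1)|x|_Q^2$, and

$$|g(1)|_{K+Q}^2\le m(1)+\int_0^1m\le(2e-3)|x|_Q^2.$$

This gives $G(1)QG(1)\preceq\frac52R$. Add the two bounds. ∎

The second lemma turns a time average into a pointwise bound. Its cutoff-and-Plancherel step follows the usual proof of the Gearhart–Prüss theorem; see Helffer and Sjöstrand [2010].

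**Lemma 6.** *With $Q=I+D$, every free solution satisfies*

$$|u(1)|_{K+Q}^2\lesssim\Gamma^2\int_0^1|u|_Q^2.$$

*Proof.* We may take $u$ real. If $x=P(i\omega)^{-1}f$, then (12) gives $|\omega||x|_D^2\le\Gamma|f|^2/\omega^2$. Since $P(i\omega)$ equals its transpose,

$$\|P(i\omega)^{-1}D^{1/2}\|^2=\|D^{1/2}P(i\omega)^{-1}\|^2\le\Gamma/|\omega|^3.$$

Fix a smooth real function $\chi$ supported in $(0,1/2)$ with $\int\chi^2=1$. Then $v=\chi u$ satisfies

$$v''+Dv'+Kv=2(\chi'u)'-\chi''u+D\chi'u.$$

Taking Fourier transforms gives, for $|\omega|\ge1$,

$$|\omega\hat v|\le2\Gamma|\widehat{\chi'u}|+\Gamma|\widehat{\chi''u}|+\sqrt\Gamma\,|\widehat{\chi'u}|_D.$$

For $|\omega|<1$ we use $|\omega\hat v|\le|\hat v|$. With $U=\int_0^1|u|_Q^2$, Plancherel's theorem yields $\int|v'|^2\lesssim\Gamma^2U$.

Multiplying the equation for $u$ by $\chi^2u$ and integrating by parts gives

$$\int\chi^2|u|_K^2=\int|v'|^2-\int(\chi')^2|u|^2+\int\chi\chi'|u|_D^2\lesssim\Gamma^2U.$$

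Also $\chi u'=v'-\chi'u$. Since the energy is nonincreasing, $E_u(1/2)\le\int\chi^2E_u\lesssim\Gamma^2U$.

By (3), both $|u(1)|_K^2$ and $|u(1)-u(\tau)|_Q^2$ are at most $E_u(1/2)$ for $\tau\in[1/2,1]$. Averaging over $\tau$ completes the proof. ∎

**Theorem 2.** *For every $K\succeq0$ and $D\succ0$, in every dimension,*

$$C_{\rm Bayes}(K,D)\asymp\Gamma^2.$$

*Proof. Upper bound.* Take $t=1$. Put $u=H(\cdot)x$ and $v(\tau)=\int_0^\tau u$. Integrating the equation for $u$ gives $u'+Kv=D(x-u)$. Hence

$$(|u|^2+|v|_K^2)'=2u^{\rm T}D(x-u)\le|x|_D^2-|u|_D^2.$$

For $\tau\le1$ this gives $|u(\tau)|^2+\int_0^\tau|u|_D^2\le|x|_Q^2$, so $\int_0^1|u|_Q^2\le2|x|_Q^2$. Lemma 6 now yields $\|R^{-1/2}H(1)Q^{-1/2}\|^2\lesssim\Gamma^2$. Together with Lemma 5 and (10), this proves the upper bound.

*Lower bound.* Since $C_{\rm Bayes}\ge1$, we may assume $\Gamma\ge16\pi$. Rescale time so that the peak occurs at $\omega=1$. There is a unit vector $x\in\mathbb C^p$ such that $f=P(i)x$ has norm $1/\Gamma$. By (12),

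$$|x|_D^2\le1/\Gamma,\qquad|x|_K^2\ge1-1/\Gamma.$$

We show that $H(\tau)x$ stays near the undamped motion $x\cos\tau$. The difference $\delta(\tau)=x\cos\tau-H(\tau)x$ has zero initial data and satisfies

$$\delta''+D\delta'+K\delta=f\cos\tau-ie^{-i\tau}Dx.$$

Consequently,

$$E_\delta'\le-2|\delta'|_D^2+\frac{2|\delta'|}\Gamma+2|\delta'|_D|x|_D\le\frac{2|\delta'|+1/2}\Gamma\le\frac{2E_\delta+1}\Gamma.$$

Thus $E_\delta(\tau)\le(e^{2\tau/\Gamma}-1)/2<1/4$ for $\tau\le\Gamma/8$.

Choose a multiple $t$ of $\pi$ in $[\Gamma/16,\Gamma/8]$. Then $|H(t)x|_K\ge|x|_K-1/2\ge0.4$, whereas $|x|_{Q_t}^2\le272/\Gamma^2$. Now apply (11). ∎

The next theorem gives a condition that is easier to check and that also covers fixed signals. Put $\rho=\|K^{1/2}D^{-1}\|$, so that (D2) says $\rho\le1/2$.

**Theorem 3.** *We have $\Gamma\le\sqrt2+4\rho$, and*

$$C_{\rm Bayes}\lesssim1+\rho^2,\qquad C_{\rm in}\lesssim1+\rho^4.$$

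*In particular, under (D2) both relative risks are bounded by an absolute constant.*

*Proof.* To bound $\Gamma$, it suffices by scaling to consider $\omega=1$. Let $|x|=1$ and $\eta=|P(i)x|$. We must show $1/\eta\le\sqrt2+4\rho$, so assume $\eta\le1$. By (12), $|x|_D^2\le\eta$ and $|x|_K^2\le2$.

Let $v$ be the projection of $x$ onto the eigenspaces of $D$ with eigenvalue at most $2\eta$. Then $|x-v|^2\le|x|_D^2/(2\eta)\le1/2$, so $|v|^2\ge1/2$. Also $|v|_K\le\rho|Dv|\le2\rho\eta|v|$. Since $v^*Dx$ is real,

$$|v|^2={\rm Re}\big(v^*Kx-v^*P(i)x\big)\le(2\sqrt2\rho+1)\eta|v|.$$

This proves the bound on $\Gamma$, and Theorem 2 gives the bound on $C_{\rm Bayes}$.

For $C_{\rm in}$, take $t=1$. The variance ratio is at most $8$ by Lemma 5 and (8). For the bias, put $w=RK\beta_0$ and $d=\beta_0-w$ as before. Then $w=Q^{-1}Kd$, so

$$|w|\le\|Q^{-1}D\|\,\|D^{-1}K^{1/2}\|\,|d|_K\le\rho|d|_K.$$

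Let $q$ be the free solution with $q(0)=d$ and $q'(0)=-w$. The free solution $q-q'$ has initial value $\beta_0$ and initial velocity $Kd-Qw=0$. It therefore equals $H(\cdot)\beta_0$. Applying (3) to $q$ and Lemma 6 to $q'$, we obtain

$$|H(1)\beta_0|_K^2\le2|q(1)|_K^2+2|q'(1)|_K^2\lesssim\Gamma^2E_q(0)\le\Gamma^2(1+\rho^2)|d|_K^2.$$

The bound on $\Gamma$ completes the proof. ∎

### 4.3 Relative Risk to Optimally Tuned Ordinary Ridge

When $D^2$ is comparable to $K$, the spherical prior and the calibration of Wang et al. can be restored.

**Theorem 4.** *Suppose $4K\preceq D^2\preceq4LK$. For all $\lambda>0$ and $\Sigma\succeq0$,*

$${\rm Risk}_{\Sigma,\lambda I}\big(\hat\beta^{\rm mgf}(\sqrt{2/\lambda})\big)\lesssim L\cdot{\rm Risk}_{\Sigma,\lambda I}\big(\hat\beta^{\rm ridge}(\lambda I)\big).$$

*The order in $L$ is sharp.*

*Proof.* Scale to $t=1$ and $\lambda=2$. The hypothesis gives $K\succ0$ and $\|K^{-1/2}D\|^2\le4L$.

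Let $q$ be the free solution with $q(0)=-K^{-1}Dx$ and $q'(0)=x$. Then $q''(0)=0$, so $q'=H(\cdot)x$. Also $E_q(0)\le(1+4L)|x|^2$. Since $\Gamma\le2+\sqrt2$ by Theorem 3, equation (3) and Lemma 6 give $|H(1)x|_{K+Q}^2\lesssim L|x|^2$.

With Lemma 5, there is therefore an absolute constant $C$ such that

$$\tfrac12H(1)H(1)^{\rm T}+G(1)KG(1)\preceq CL\,R\preceq2CL(K+2I)^{-1}.$$

Lemma 3 gives the claim.

For sharpness, take $K=L$ and $D=2L$ in dimension one. By (3), $|H|\le1$, and the equation $H''+2LH'=-LH$ then gives $|H'|\le1/2$. So $H(1)\ge1/2$, and the ratio at $\lambda=2$ is at least $(L+2)/8$. ∎

## 5 Asymptotic Risk Analysis

We now turn to (D3), the basis-free form of the hypothesis of Wang et al. Let $K\succ0$ have extreme eigenvalues $s_1$ and $s_p$, and let $\kappa=s_1/s_p$ grow.

**Theorem 5.**

1. *Under (D3), $C_{\rm Bayes}\lesssim\sqrt\kappa$ and $C_{\rm in}\lesssim\kappa$.*
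2. *For every sufficiently large $\kappa$, there is a pair with $p=2$ and diagonal $D\succ2K^{1/2}$ such that $C_{\rm Bayes}\gtrsim\sqrt\kappa$ and $C_{\rm in}\gtrsim\kappa$.*
3. *For every sufficiently large $\kappa$, there are a pair with diagonal $D\succ2K^{1/2}$ and a value $t>0$ such that*

$$\inf_{\tau\ge0}{\rm Risk}_{K,Q_t}(\hat\beta^{\rm mgf}(\tau))\gtrsim\kappa^{1/4}\,{\rm Risk}_{K,Q_t}(\hat\beta^{\rm ridge}(Q_t)).$$

*Proof. Part 1.* Under (D3) we have $D\succeq2\sqrt{s_p}I$, and so

$$K\preceq\sqrt{s_1}K^{1/2}\preceq\tfrac12\sqrt{s_1}D\preceq\tfrac14\sqrt\kappa\,D^2.$$

Thus $\rho^2\le\sqrt\kappa/4$, and Theorem 3 applies.

*Part 2.* For $\Omega\ge8$, put $k=\Omega^2+4$. Choose a unit vector $v\in\mathbb R^2$ with $v_2^2=1/(k+1)$, and set

$$K=I+(k^2-1)vv^{\rm T},\qquad D={\rm diag}(N,4).\tag{13}$$

Then $\kappa=k^2$, $K_{22}=k$ and $(K^{1/2})_{22}=2k/(k+1)<2$. Hence $D\succ2K^{1/2}$ for all large $N$.

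Let $u=H(\cdot)e_2$. By (3), $N\int_0^\infty|u_1'|^2\le k/2$, so $u_1\to0$ uniformly on $[0,2]$ as $N\to\infty$. The second coordinate solves $u_2''+4u_2'+ku_2=-K_{21}u_1$. It therefore converges uniformly on $[0,2]$ to

$$\psi_\Omega(\tau)=e^{-2\tau}\Big(\cos\Omega\tau+\frac2\Omega\sin\Omega\tau\Big).$$

Choose $t\in[1,2]$ with $\Omega t\in\pi\mathbb Z$. Then $|H(t)e_2|_K^2\to ke^{-4t}\ge ke^{-8}$. Also $Q_te_2=be_2$ with $b=4/t+1/t^2\le5$. For large $N$, (11) gives $C_{\rm Bayes}\gtrsim k$.

For $\beta_0=e_2$, the ridge bias vector is $-bR_te_2$, which tends to $-be_2/(k+b)$. Its squared $K$-norm has limit at most $25/k$. Fixing $N$ large and letting $\sigma\to0$ gives $C_{\rm in}\gtrsim k^2$.

*Part 3.* Take the direct sum of the pairs (13) for $\Omega$ and $2\Omega$, together with $\lfloor\Omega\rfloor$ scalar pairs $K=1$, $D=4$. Then $\kappa=(4\Omega^2+4)^2\asymp\Omega^4$.

Put $t=\Omega^{-1/2}$. On each coordinate with friction $4$, the penalty is $b=\Omega+4\sqrt\Omega$. In units of $\sigma^2/n$, ridge has risk ${\rm tr}(KR_t)\le4+\Omega/(1+b)\le5$, while MGF has risk

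$$\|K^{1/2}H(\tau)Q_t^{-1/2}\|_{\rm F}^2+{\rm tr}(KG(\tau)KG(\tau)).$$

Suppose $\tau\le1$. Since $\max(|\cos\Omega\tau|,|\cos2\Omega\tau|)\ge1/2$, one of $|\psi_\Omega(\tau)|$ and $|\psi_{2\Omega}(\tau)|$ is at least $e^{-2}/4$. For large $N$, the first term is therefore $\gtrsim\Omega^2/b\gtrsim\Omega$, uniformly in $\tau\le1$.

Suppose $\tau\ge1$. In each scalar block, $G$ is positive and increasing by Remark 2, so that block contributes at least a positive absolute constant to the second term. The risk is again $\gtrsim\Omega$. ∎

**Remark 3.** Since $\rho^2\le\sqrt\kappa/4$ in (13), both exponents in Theorem 3 are sharp. The friction in (13) is the critical friction $2K^{1/2}$ plus a positive definite matrix. Thus adding friction can raise the relative risk from the constants of Theorem 1 to arbitrarily large values. The added friction freezes one coordinate and leaves the other underdamped.

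## 6 Examples

**A coordinate-wise momentum rule.** Let $\Delta$ be the diagonal part of $K\succ0$. Let $c_+$ and $c_-$ be the largest and smallest eigenvalues of the correlation matrix $\Delta^{-1/2}K\Delta^{-1/2}$. The diagonal friction $D_{jj}=2\sqrt{c_+K_{jj}}$ satisfies the hypothesis of Theorem 4 with $L=c_+/c_-$. It uses no eigenvectors, and the resulting bound does not depend on the scales of the features, however large $\kappa$ is.

**Estimation risk for a fixed signal.** Our Bayes bounds hold for every quadratic loss, but our fixed-signal bounds concern in-sample prediction. The corresponding bound for Euclidean estimation fails even under (D1). For $\ell\ge1$ and $N\ge16$, take

$$D=N\,{\rm diag}(1,\ell^2),\qquad K=D^{1/2}\begin{pmatrix}2&1\\1&2\end{pmatrix}D^{1/2}.$$

Then (D1) holds with $\omega=4$, and $T=D^{-1}K$ does not depend on $N$.

For $u=H(\cdot)x$, we have $D^{-1}u'+u+T\int_0^\tau u=x$, and (3) gives $D^{-1}u'=O(N^{-1/2})$. As $N\to\infty$, it follows that $H(1)\to e^{-T}$, while $I-R_1K\to(I+T)^{-1}$. The largest ratio of Euclidean biases thus tends to $\|e^{-T}(I+T)\|$. This matrix has the entry $\ell(2e^{-3}-e^{-1})$, which is unbounded in $\ell$.

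## 7 Conclusion

With matrix friction, early-stopped MGF tracks the Bayes risk of ridge with penalty $D/t+I/t^2$ along the whole path exactly when its resonance peak is bounded. Three versions of overdamping that agree for scalars give different conclusions. Duffin's condition preserves the sharp scalar constants, $D^2\succeq4K$ gives dimension-free bounds, and $D\succ2K^{1/2}$ allows a polynomial loss in the condition number.

We have not determined the best constants under (D2), or the exact order of the loss under (D3) with optimal stopping. The discrete iteration and time-varying friction matrices also remain to be studied.

## References

- A. Ali, J. Z. Kolter and R. J. Tibshirani. A continuous-time view of early stopping for least squares regression. *AISTATS*, 2019.
- L. Barkwell and P. Lancaster. Overdamped and gyroscopic vibrating systems. *J. Appl. Mech.* 59, 1992.
- A. Bhaskar. Criticality of damping in multi-degree-of-freedom systems. *J. Appl. Mech.* 64, 1997.
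- S. Chen and R. Triggiani. Proof of extensions of two conjectures on structural damping for elastic systems. *Pacific J. Math.* 136, 1989.
- R. J. Duffin. A minimax theory for overdamped networks. *J. Rational Mech. Anal.* 4, 1955.
- B. Helffer and J. Sjöstrand. From resolvent bounds to semigroup bounds. arXiv:1001.4171, 2010.
- D. J. Inman and A. N. Andry. Some results on the nature of eigenvalues of discrete damped linear systems. *J. Appl. Mech.* 47, 1980.
- J. Kim, H. Fu, P. Bartlett, J. D. Lee and J. Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440, 2026.
- G. Neu and L. Rosasco. Iterate averaging as regularization for stochastic gradient descent. *COLT*, 2018.
- Y. Sheng and A. Ali. Accelerated gradient flow: risk, stability, and implicit regularization. arXiv:2201.08311, 2022.
- R. Sonthalia, J. Lok and E. Rebrova. On regularization via early stopping for least squares regression. arXiv:2406.04425, 2024.
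- K. Veselić. Modal approximations to damped linear systems. arXiv:0907.0167, 2009.
- L. Wang, Y. Zhou and Z. Fu. The implicit regularization of momentum gradient descent with early stopping. arXiv:2201.05405, 2022.
- J. Wu, P. L. Bartlett, S. M. Kakade, J. D. Lee and B. Yu. Risk comparisons in linear regression: implicit regularization dominates explicit regularization. arXiv:2509.17251, 2025.
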